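# Sparse Hypergraph Edge Partitioning and the Threshold for Blind Vertex Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex footprint of a partition of hyperedges into $N$ groups is the largest number of vertices met by one group. Maheri, Namboodiri and Elia studied independently sampled hypergraphs with $n$ vertices and edges of size at most $d$. They showed that, above a floor on the sampling probabilities, the optimal footprint is within a constant factor of $n/N^{1/d}$, and that a blind vertex placement attains this order. We determine where this behavior ends and what replaces it.

Fix $d\ge2$ and $\eta>0$, let $N\to\infty$ with $N\le n^{d-\eta}$, and let the expected number of edges be $m\gg n+N$. Put $\lambda=m/(nN^{1-1/d}\log N)$. If $\lambda\to0$ and no sampling probability exceeds a constant multiple of the average, then with high probability the optimal footprint is
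$$(1+o(1))\,\frac mN\cdot\frac{d^2\log(1/\lambda)}{\log N+d\log(1/\lambda)}.$$
The upper bound holds for every hypergraph with $m$ edges, with asymptotically perfect load balance. If all sampling probabilities are within a constant factor of each other, then blind placement is asymptotically optimal exactly when $\lambda\to\infty$, and order-optimal exactly when $\lambda$ is bounded away from zero. For constant $\lambda$ we determine the order of the optimum but not its leading constant.

## I. Introduction

A distributed computation often consists of many small tasks, each of which reads a few data items. A machine must store every item read by its tasks. Viewing items as vertices and tasks as hyperedges turns the assignment of tasks into an edge partitioning problem [2], [3].

**Hypergraph edge partitioning.** Let $\mathbf X$ be a set of hyperedges of size at most $d$ on $n$ vertices. We wish to divide $\mathbf X$ into $N$ groups so that no group meets many vertices. The best possible bound is denoted by $\pi^\star_{\mathbf X}$. Its natural scale for dense hypergraphs is
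$$\pi_0\triangleq n/N^{1/d}.$$

**Blind designs.** Maheri, Namboodiri and Elia [1] sample each edge independently, with a probability above a floor that corresponds to order $nN\log N$ edges. For $N\le\binom{\lfloor\sqrt{nd/2}\rfloor}{d}$, their main theorem gives $\pi_0/2\le\pi^\star_{\mathbf X}\le4e\,\pi_0$ with high probability in the $d$-uniform case. Their Corollary 2 lowers the floor to order $nN^{1-1/d}\log N$ and raises the lower bound to $4^{-1/d}\pi_0$. The upper bound comes from their Interweaved-Cliques design [2], which is *blind*: it places the vertices without looking at $\mathbf X$.

Finite geometry gives other blind placements, as in the covering designs of Gordon, Kuperberg, Patashnik and Spencer [4]. For graphs and slowly growing $N$, Yakunin, Kupavskii, Sushin and Moiseev [5] found the sharp worst-case value $(1+o(1))\sqrt N$ of a related metric, the average replication factor of a balanced partition.

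**Going beyond blind placement.** These results do not give the optimum for sparser hypergraphs, and they do not say whether a density assumption is necessary. We address both questions for fixed $d$ and growing $N\le n^{d-\eta}$, with $m\gg n+N$ edges. For sampling probabilities of comparable size, we find three regimes.

- If $m\ll nN^{1-1/d}\log N$, the optimum is $(1+o(1))\,n/N^{1/(d-\kappa)}=o(\pi_0)$, where $\kappa$ solves a one-variable equation. No hypergraph with $m$ edges needs asymptotically more.
- If $m=\Theta(nN^{1-1/d}\log N)$, the optimum has order $\pi_0$. It beats every blind placement by a constant factor, however large the implied constant is.
- If $m\gg nN^{1-1/d}\log N$, the optimum is $(1+o(1))\pi_0$.

The first two statements are the main contribution. The third combines a short union bound with the placement from [4].

**Positioning this work.** Our sparse scheme repeatedly removes a small dense subhypergraph. Janzer, Sudakov and Tomon [6] proved the conjecture of Feige and Wagner on small dense subgraphs, and Kuang and Wang [7] recently treated uniform hypergraphs. Those works fix the target average degree, and we claim no novelty for that case. We prove the version that we need using the caterpillar idea of Bhaskara et al. [8] and of Bukh and Conlon [9]. Our reduction from hypergraphs to graphs is a form of cell sampling, as used by Golovnev, Gur and Shinkar [10].

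Near the threshold the target average degree is unbounded, and a logarithmic loss in density would change the answer. That range needs a separate argument. At the threshold itself, we modify a blind polynomial design by means of Rödl's nibble [11].

## II. Problem Definition and Setup

### A. Hypergraph Model

As in [1], the ambient space $\mathbf A$ consists either of all $d$-subsets of $[n]$, or of all nonempty subsets of size at most $d$. Our results hold for both choices. For a set $\mathbf\Phi$ of edges, $\alpha(\mathbf\Phi)$ denotes their union. Logarithms are natural.

### B. Metrics and Objective

For $\mathbf X\subseteq\mathbf A$, define
$$\pi^\star_{\mathbf X}\triangleq\min\ \max_{i\in[N]}|\alpha(\mathbf\Phi_i)|,$$
where the minimum is over partitions of $\mathbf X$ into possibly empty groups $\mathbf\Phi_1,\dots,\mathbf\Phi_N$. Equivalently, $\pi^\star_{\mathbf X}\le t$ when there are $N$ sets of at most $t$ vertices such that every edge lies inside one of them. Such a placement is *blind* if the sets are chosen independently of $\mathbf X$.

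The parameter $m$ measures the number of edges. We fix $d\ge2$ and $\eta\in(0,1)$, and work in the regime
$$N\to\infty,\qquad N\le n^{d-\eta},\qquad \frac{m}{n+N}\to\infty.\tag{1}$$
In particular $\pi_0\ge n^{\eta/d}$. Put
$$\lambda\triangleq\frac{m}{nN^{1-1/d}\log N},$$
and define $\kappa\in(0,d)$ and $\tau$ by
$$\tau\triangleq\kappa\,\frac mN=\frac{n}{N^{1/(d-\kappa)}}.\tag{2}$$
The solution is unique, since the middle expression increases from zero and the last decreases to zero. One may read $\kappa$ as the number of vertices that a group pays per edge.

### C. Statistical Model

Each $\mathbf e\in\mathbf A$ belongs to $\mathbf X$ independently with probability $\varphi_{\mathbf e}$. In this model we set
$$m=\sum_{\mathbf e\in\mathbf A}\varphi_{\mathbf e},\qquad m_-=\binom nd\min_{|\mathbf e|=d}\varphi_{\mathbf e},\qquad m_+=\binom nd\max_{\mathbf e\in\mathbf A}\varphi_{\mathbf e}.$$
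The condition $m_+=O(m)$ allows many probabilities to vanish. It holds, for example, in every block model with a fixed number of communities of linear size. We write "whp" for "with probability tending to one".

### D. Paper Organization

Section III states the results. Section IV constructs the partitions used above and below the threshold, and Section V concludes. Appendix A proves the converse and the main theorem, and gives the construction at the threshold. Appendix B proves two auxiliary lemmas.

## III. Main Results

We begin with two bounds that hold for all $n\ge d\ge2$ and $N\ge2$.

**Lemma 1 (Converse bounds).** *Let $\mathbf X$ be independently sampled.*

*(i) Let $z>0$, and suppose that*
$$\xi\triangleq\frac{nN^{1-1/d}(1+\frac1d\log N)+z\log n}{m_-}<1.$$
*Then $\pi^\star_{\mathbf X}>(1-\xi)^{1/d}\pi_0$ with probability at least $1-n^{-z}$.*

*(ii) Let $0<t\le n$ and $h>0$. The probability that some set of at most $t$ vertices contains at least $h$ sampled $d$-sets is at most*
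$$\Big(\frac{en}{t}\Big)^t\Big(\frac{e\,m_+(t/n)^d}{h}\Big)^h.$$

*Proof.* See Appendix A-A. ∎

**Theorem 1 (Optimal footprint).** *Assume (1).*

*(a) Every $\mathbf X\subseteq\mathbf A$ with $|\mathbf X|\le(1+o(1))m$ satisfies $\pi^\star_{\mathbf X}=O(\tau)$. If $\lambda\to0$ or $\lambda\to\infty$, then $\pi^\star_{\mathbf X}\le(1+o(1))\tau$. When $\lambda\to0$, this bound is attained with at most $(1+o(1))m/N$ edges in each group.*

*(b) Let $\mathbf X$ be independently sampled, with expected size $m$.*

*(i) If $\lambda\to0$ and $m_+=O(m)$, then whp*
$$\pi^\star_{\mathbf X}\sim\tau\sim\frac mN\cdot\frac{d^2\log(1/\lambda)}{\log N+d\log(1/\lambda)}=o(\pi_0).\tag{3}$$

*(ii) If $\lambda=\Theta(1)$ and $m_+=O(m)$, then there is a constant $\varepsilon>0$ such that whp*
$$\varepsilon\pi_0\le\pi^\star_{\mathbf X}\le(1-\varepsilon)\pi_0.$$

*(iii) If $m_-/(nN^{1-1/d}\log N)\to\infty$, then whp $\pi^\star_{\mathbf X}\sim\tau\sim\pi_0$.*

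*Proof.* Appendix A-B combines Lemma 1 with the schemes of Section IV and Appendix A-C. ∎

**Corollary 1 (Optimality region of blind placement).** *Assume (1) and $m_+=O(m_-)$. The best footprint of a blind placement that succeeds whp is $(1+o(1))\pi_0$. It is whp within a factor $1+o(1)$ of $\pi^\star_{\mathbf X}$ if and only if $\lambda\to\infty$. It is whp within a constant factor of $\pi^\star_{\mathbf X}$ if and only if $\liminf\lambda>0$.*

*Proof.* Section IV-A gives a blind placement with footprint $(1+o(1))\pi_0$. Any $N$ sets of size at most $(1-\varepsilon)\pi_0$ miss an $\varepsilon$-fraction of the $d$-sets. If chosen blindly, they therefore succeed with probability at most $e^{-\varepsilon m_-}=o(1)$. For the two equivalences, apply Theorem 1(b) along subsequences on which $\lambda$ converges in $[0,\infty]$. ∎

**Corollary 2 (Worst case for a given cardinality).** *Assume (1) and $m\le\binom nd$. Then $\max_{|\mathbf X|\le m}\pi^\star_{\mathbf X}=\Theta(\tau)$. The maximum is $(1+o(1))\tau$ if $\lambda\to0$ or $\lambda\to\infty$.*

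*Proof.* The upper bounds are Theorem 1(a). For the lower bounds, sample the $d$-sets with equal probabilities and expected size $m-m^{2/3}$. Whp at most $m$ edges appear. Apply Theorem 1(b) along subsequences, using $\tau\le\pi_0$ in case (ii). ∎

### A. Examples and Remarks

**Remark 1 (Comparison with [1]).** For fixed $d$ and $N\to\infty$, every model allowed by [1, Theorem 1] falls under Theorem 1(b)(iii). The gaps $8e$ and $8\sqrt2e$ of that theorem thus become $1+o(1)$, and the range of $N$ grows from $O(n^{d/2})$ to $n^{d-\eta}$.

Unlike [1, Theorem 1], our theorem is asymptotic. Lemma 1 is not. Under the $d$-uniform floor $m_-\ge15nN\log N+12N\log(2n^z)$ of [1], it gives $\xi\le0.13N^{-1/d}$. This raises the converse constant from $1/2$ to more than $0.93$ for all $d,N\ge2$.

**Example 1 (Polynomial degrees).** In the setting of Theorem 1(b)(i), let $m/n=N^{a+o(1)}$ with $0\le a<1-1/d$. Then whp
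$$\pi^\star_{\mathbf X}\sim\Big(d-\frac1{1-a}\Big)\frac mN.$$
A random graph with $nN^{1/4}$ edges thus has optimal footprint asymptotic to $\frac23nN^{-3/4}$, while blind placement needs $(1-o(1))nN^{-1/2}$.

**Example 2 (The logarithm is necessary).** In the same setting, $m=nN^{1-1/d}$ gives $\pi^\star_{\mathbf X}\sim d^2\pi_0\log\log N/\log N$.

## IV. Achievable Schemes

### A. A Blind Placement

The following construction underlies the induced coverings of [4]. Let $q$ be the largest prime with $q+q^2+\dots+q^d\le N$. The prime number theorem gives $q\sim N^{1/d}$. Map the vertices independently and uniformly to $\mathbb F_q^d$, and take the preimages of the $q+\dots+q^d$ affine hyperplanes.

Any $d$ points lie on a hyperplane, so every member of $\mathbf A$ is covered. The size of each preimage is binomial with mean $n/q\ge n^{\eta/d}$. By the Chernoff and union bounds, some map makes all these sizes $(1+o(1))\pi_0$. Hence, under (1),
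$$\pi^\star_{\mathbf X}\le(1+o(1))\pi_0\quad\text{for every }\mathbf X\subseteq\mathbf A.\tag{4}$$

### B. Dense Pieces of Multigraphs

The next lemma is a variant of the results in [6]. The two moves in its proof correspond to the backbone and hair steps of [8].

**Lemma 2.** *Let $0<a<b$ be integers and let $\beta=a/b$. There is a constant $C_b$ with the following property. For all integers $1\le r\le n$, every multigraph (loops allowed) with $n$ vertices and at least $C_bn(n/r)^\beta$ edges has a nonempty set $T$ of at most $C_br$ edges with*
$$|\alpha(T)|\le(1-\beta+1/b)|T|.$$

*Proof.* Put $c=4b^2$. If there are $2b$ parallel edges, take them. Otherwise, for $C_b$ large, the underlying simple graph has a subgraph $G$ of minimum degree at least $c(n/r)^\beta+b$. Write its number of vertices as $qr$, so that $q\le n/r$. If $q\le c^b$, any $bqr$ edges of $G$ will do. Assume that $q>c^b$.

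*Prices.* We maintain a vertex set $R$, initially empty. Say that a vertex $u$ has *price $x$*, with an edge set $T_u$ as *certificate*, if the following holds. For every $S\supseteq R$ with $u\notin S$, there is $T\subseteq T_u$, with no edge inside $S$, such that
$$|(\alpha(T)\cup\{u\})\setminus S|\le x+(1-\beta)|T|.\tag{5}$$
Enlarging $R$ preserves this property. Every vertex has price $1$, with an empty certificate.

Suppose that $u$ has price $x\ge0$ and that $uw$ is an edge outside $T_u$. Then $T_u\cup\{uw\}$ certifies both of the following.

1. The vertex $w$ has price $x+\beta$. If $u\in S$, use $T=\{uw\}$. Otherwise add $uw$ to the set in (5), which adds one edge and at most one vertex.
2. If $w\in R$, then $u$ has price $x+\beta-1$. Here adding $uw$ adds one edge and no vertex.

*Iteration.* We maintain a number $x\in\{1/b,2/b,\dots,1\}$ and a set $U$ of at least $rq^x$ vertices of price $x$. Initially $x=1$ and $U=V(G)$. There will be at most $b$ steps, each adding one edge to a certificate. So every $u\in U$ has a set $\Gamma(u)$ of at least $cq^\beta$ neighbors along edges outside $T_u$. Let $W=\bigcup_{u\in U}\Gamma(u)$.

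If $x+\beta<1$ and $|W|\ge rq^{x+\beta}$, replace $(U,x)$ by $(W,x+\beta)$, using the first rule.

Otherwise $|W|\le rq^y$, where $y=\min\{1,x+\beta\}$. Add $r$ independent uniform elements of $W$ to $R$. Since $y-\beta\ge1/b$, we have $cq^{\beta-y}\le1$. Each $\Gamma(u)$ is therefore hit with probability at least
$$1-\exp(-cq^{\beta-y})\ge\tfrac c2q^{\beta-y}.$$
By the second rule, some outcome gives a set $U'$ of at least $\frac c2rq^{x+\beta-y}$ vertices of price $x+\beta-1$. If $x+\beta>1$, continue with $(U',x+\beta-1)$. If $x+\beta\le1$, stop.

At step $i$ we have $x+\beta\equiv i\beta\pmod1$ and $0<x+\beta<2$, so the process stops by step $b$. At that point $|R|\le br$, and $U'$ has at least $2b^2r$ vertices of price at most zero.

*Collecting edges.* Start with $S=R$ and $T^*=\emptyset$. We keep all edges of $T^*$ inside $S$, and keep $|S|\le br+(1-\beta)|T^*|$. While $|T^*|<b^2r$, there is a vertex $u\in U'\setminus S$. Add the set $T$ from (5) to $T^*$, and add its vertices to $S$. This adds between $1$ and $b$ new edges and preserves the inequality. We finish with $b^2r\le|T^*|\le b^2r+b$, and $T^*$ is the required set. ∎

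### C. Forming One Group

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. Let $0<\kappa\le d$ and $t>0$ be arbitrary, put $L=\log(n/t)$, and suppose that $\kappa L\ge C$ and $\kappa t\ge C$. Then every $\mathbf X\subseteq\mathbf A$ with*
$$|\mathbf X|\ge\max\{Cn,\ (t/\kappa)(n/t)^{d-\kappa}\}$$
*has at least $(1-\varepsilon)t/\kappa$ edges inside some set of at most $t$ vertices.*

*Proof.* Choose $\zeta\le\varepsilon/(10d)$ with $1/\zeta$ a positive integer, and take $C$ large in terms of $\zeta$ and $d$. Note that $L,t\ge C/d$. Write each edge as a $d$-tuple, repeating a vertex if necessary.

To *pin* a coordinate, reserve its $\lceil\zeta t\rceil$ most frequent values and discard the tuples with any other value there. This retains at least a fraction $\zeta e^{-L}$ of the tuples. Pinning $i$ coordinates reserves at most $2i\zeta t$ vertices and retains at least
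$$\zeta^i\,\frac n\kappa\,e^{(d-1-i-\kappa)L}\tag{6}$$
tuples.

*Case 1: $\kappa\le\zeta$.* Pin all but the first two coordinates, and regard the retained tuples as a multiset of pairs. Put
$$j=\Big\lfloor\frac{1-\zeta}{\kappa}\Big\rfloor,\qquad w=\Big\lfloor\tfrac14\zeta^{d-2}e^{(1-\kappa)L}\Big\rfloor.$$
Then $(1-2\zeta)/\kappa\le j\le\zeta t$, and (6) leaves at least $4jwn$ pairs. Grouping by first entry, we obtain $n$ edge-disjoint *stars*, each consisting of $2jw$ pairs with a common first entry.

Let $R$ contain each vertex independently with probability $p=\zeta e^{-L}$. Call a star *good* if it has $2j$ equal pairs, or if it has $j$ pairs whose second entries lie in $R$.

Consider a star without $2j$ equal pairs. Sort its pairs by second entry and deal them cyclically into $2j$ piles. Each pile has $w$ distinct second entries. Since $pw\le1$, a pile meets $R$ with probability at least $pw/2\ge\zeta^{d-1}e^{-\kappa L}/16$. These events are increasing, so Harris's inequality, applied to $j$ of the piles, gives
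$$\Pr(\text{good})\ge\big(\zeta^{d-1}e^{-\kappa L}/16\big)^j\ge e^{-(1-\zeta/2)L}.$$
The last step uses $\kappa L\ge C$. The bound is trivial for the other stars.

To control $|R|$, reveal which second entries of the star lie in $R$, one at a time, and stop as soon as the star is known to be good. At most $j$ members of $R$ have been revealed by then. Thus $\mathbb E[\,|R|\mid\text{good}\,]\le j+pn\le2\zeta t$. By Markov's inequality, $|R|\le4\zeta t$ has conditional probability at least $1/2$.

Summing over the stars, we find a set $R$ of size at most $4\zeta t$ for which the number of good stars is at least
$$\tfrac12ne^{-(1-\zeta/2)L}=\tfrac12te^{\zeta L/2}\ge t.$$
Reserve $R$, so that at most $2d\zeta t$ vertices are reserved in all. Each good star supplies $j$ edges for one further vertex, or $2j$ edges for two. Within a total of $t$ vertices we therefore obtain at least
$$j\big((1-2d\zeta)t-2\big)\ge(1-\varepsilon)t/\kappa$$
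edges.

*Case 2: $\kappa>\zeta$.* Put $b=\zeta^{-2}$. Choose a multiple $\kappa'$ of $1/b$ that is not an integer and satisfies $\kappa+1/b\le\kappa'\le\kappa+3/b$.

We collect disjoint nonempty batches of tuples until the total first reaches $(1-\varepsilon)t/\kappa$. Each batch will have at most $\zeta t$ tuples, and at most $\kappa'+1/b\le(1+4\zeta)\kappa$ unreserved vertices per tuple. The number of vertices used is then at most
$$2d\zeta t+(1+4\zeta)(1-\varepsilon+d\zeta)t\le t.$$
It remains to find a batch when fewer than $t/\kappa\le n/\zeta$ tuples have been collected.

If $\kappa'>d-1$, pin nothing. Since $|\mathbf X|\ge Cn$, some $b$ unused tuples share their first entry. They span at most $(d-1)b+1\le\kappa'b$ vertices and form a batch.

Otherwise write $d-1-\kappa'=i+\beta$, with an integer $0\le i\le d-2$ and $0<\beta<1$. Pin $i$ coordinates once, at the start. Two other coordinates define a multigraph. By (6), its number of unused edges is at least
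$$\zeta^dd^{-1}ne^{(\beta+1/b)L}-n/\zeta.$$
For $r=\lfloor\zeta t/C_b\rfloor$ and $C$ large, this exceeds $C_bn(n/r)^\beta$, so Lemma 2 applies. Counting also the remaining $d-2-i$ coordinates, the resulting batch has at most
$$(1-\beta+1/b)+(d-2-i)=\kappa'+1/b$$
unreserved vertices per tuple. ∎

### D. From One Group to a Partition

Each group that we remove leaves a sparser hypergraph. The next result shows that the resulting loss is negligible.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. Let $0<\kappa\le d$ and $t,m>0$ satisfy*
$$\kappa\log(n/t)\ge C,\qquad\kappa t\ge C,\qquad m\ge(t/\kappa)(n/t)^{d-\kappa}.$$
*Then every $\mathbf X\subseteq\mathbf A$ with $|\mathbf X|\le m$ can be split into at most $(1+\varepsilon)\kappa m/t+Cn/t$ groups, each with at most $t$ vertices and at most $t/\kappa$ edges.*

*Proof.* Let $C'\ge1$ be the constant of Lemma 3 for $\varepsilon/4$, and take $C$ much larger. With $L=\log(n/t)$, define for $0<y\le m$
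$$\kappa_y=\kappa+\frac{\log(m/y)}L,\qquad g(y)=\frac{(1-\varepsilon/4)t}{\kappa_y}.$$
The hypothesis on $m$ gives $(t/\kappa_y)(n/t)^{d-\kappa_y}\le y$.

While $y\ge C'n$ edges remain, remove a group of $\lceil g(y)\rceil\le t/\kappa$ edges on at most $t$ vertices. If $\kappa_y\le d$, Lemma 3 supplies it. If $\kappa_y>d$, then $\lceil g(y)\rceil\le t/d$, so any edges will do.

The function $g$ is increasing, so each step crosses an interval on which $1/g$ has integral at least one. The number of steps is thus at most
$$\int_0^m\frac{dy}{g(y)}=\frac{(\kappa+1/L)m}{(1-\varepsilon/4)t}\le(1+\varepsilon)\frac{\kappa m}t.$$
Finally, split the remaining edges, of which there are fewer than $C'n$, into at most $Cn/t$ groups of at most $\lfloor t/d\rfloor$ edges. ∎

## V. Conclusions

In the regime (1), and for comparable sampling probabilities, equation (2) gives the order of the optimal footprint at every density. It also gives the leading constant when $\lambda\to0$ or $\lambda\to\infty$, and in those cases random hypergraphs are asymptotically the hardest of their size. Looking at the edges brings no first-order benefit precisely when $\lambda\to\infty$. We have not determined the leading constant for fixed $\lambda$, and our constructions are not analyzed for growing $d$.

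## Appendix A: Main Proofs

### A. Proof of Lemma 1

(i) Put $t=\lfloor(1-\xi)^{1/d}\pi_0\rfloor$. Any $N$ sets of size $t$ contain at most
$$N\binom td\le N(t/n)^d\binom nd\le(1-\xi)\binom nd$$
of the $d$-sets. The probability that no other $d$-set is sampled is at most $e^{-\xi m_-}$. The number of choices for the $N$ sets is at most
$$\binom nt^N\le(en/\pi_0)^{N\pi_0}=n^{-z}e^{\xi m_-}.$$
A union bound proves the claim.

(ii) In a fixed set of $\lfloor t\rfloor$ vertices, the number of sampled $d$-sets is a sum of independent indicators with mean at most $\mu=m_+(t/n)^d$. It reaches $h$ with probability at most $(e\mu/h)^h$. There are at most $(en/t)^t$ such vertex sets. ∎

### B. Proof of Theorem 1

Let $\kappa,\tau$ be as in (2), and put $L=\log(n/\tau)$ and $K=\kappa L$. The following facts are verified in Appendix B-A.

**Lemma 4.** *Under (1), we have $\kappa\le d-1$, $L\to\infty$ and $\tau=\pi_0e^{-K/d}$. If $\lambda\to\infty$, then $K\to0$. If $\liminf\lambda>0$, then $K=O(1)$. If $\lambda\to0$, then $K\to\infty$, $\kappa\tau\to\infty$, $n/\tau=o(N)$, and $\tau$ has the asymptotic value in (3).*

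*Part (a).* If $\lambda\to\infty$ or $\liminf\lambda>0$, the corresponding bound follows from (4) and Lemma 4.

Let $\lambda\to0$, fix $\varepsilon\in(0,1)$, and put $t=(1+2\varepsilon)\tau$. Since $d-\kappa\ge1$,
$$(t/\kappa)(n/t)^{d-\kappa}\le(\tau/\kappa)(n/\tau)^{d-\kappa}=m.$$
By Lemma 4, Proposition 1 applies with $\max\{m,|\mathbf X|\}$ in place of $m$. It uses at most
$$\frac{1+\varepsilon}{1+2\varepsilon}N+o(N)\le N$$
groups, each with at most $t$ vertices and at most $(1+2\varepsilon)m/N$ edges. As $\varepsilon$ is arbitrary, the sharp bounds follow. The general bound $O(\tau)$ follows by passing to subsequences on which $\lambda$ converges in $[0,\infty]$.

*Part (b).* If $m_+=O(m)$, the expected number of edges of size less than $d$ is $O(m/n)$. So whp both $|\mathbf X|$ and the number of sampled $d$-sets are $(1+o(1))m$. Every partition then has a group with at least $(1-o(1))m/N$ sampled $d$-sets.

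For (i), the upper bound is part (a). For the lower bound, fix a small $\varepsilon>0$ and apply Lemma 1(ii) with $t=(1-2\varepsilon)\tau$ and $h=(1-\varepsilon)m/N$. We have $(t/n)^d\le e^{-K}/N$ and $\tau L=Km/N$. The logarithm of the probability bound is therefore at most
$$(1-2\varepsilon)\tau(L+O(1))-(1-\varepsilon)\frac mN(K-O(1))=-(\varepsilon-o(1))\frac{Km}N\to-\infty.$$

For the lower bound in (ii), take $t=\varepsilon\pi_0$ and $h=m/(2N)=\frac12\lambda\pi_0\log N$. For a small constant $\varepsilon$, we have $em_+(t/n)^d/h\le1/e$. For large $N$, Lemma 1(ii) then gives a probability of at most $\exp((\varepsilon-\lambda/2)\pi_0\log N)=o(1)$. The upper bound in (ii) is Proposition 2 below.

For (iii), Lemma 1(i) with $z=1$ has $\xi\to0$. Combine it with (4) and Lemma 4. ∎

### C. Beating Blind Placement at the Threshold

**Proposition 2.** *For every $d\ge2$ and $\Lambda>0$ there is $\varepsilon>0$ with the following property. If $N\to\infty$, $N\le n^{d-\eta}$ and $m_+\le\Lambda nN^{1-1/d}\log N$, then whp $\pi^\star_{\mathbf X}\le(1-\varepsilon)\pi_0$.*

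We build a gadget in which most vertices are placed blindly, with almost no waste. The other vertices choose their groups after seeing their edges, and so avoid paying for many absent edges. We then tile the ambient space with gadgets.

The tiling uses the following consequence of the theorem of Frankl and Rödl [12]. For a fixed $d$-uniform hypergraph $F$ with at least one edge, edge-disjoint copies of $F$ can cover all but $o(v^d)$ edges of the complete $d$-uniform hypergraph on $v$ vertices.

We also need a nibble with growing uniformity, proved in Appendix B-B. A hypergraph is *linear* if any two edges share at most one point.

**Lemma 5.** *Fix $\theta\in(0,1/2]$ and let $q\to\infty$. Let $\mathcal G$ be a linear $h$-uniform hypergraph on $M\le q^d$ points, with all degrees $(1\pm q^{-1/5})D$. Suppose that $2\le h=O(\log q)$ and $D(\theta/3)^h\ge q^{1/2}$. Then there is a random family of at most $(1+\theta)M/h$ edges that misses each given point with probability at most $\theta+o(1)$. The procedure that generates it is invariant under isomorphisms.*

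*Proof of Proposition 2.* By monotone coupling, we may assume that all probabilities equal $\varphi=m_0/\binom nd$, where $m_0=\Lambda N\pi_0\log N$. Note that $\varphi\pi_0^{d-1}\sim d!\Lambda\log N$, so $\varphi\to0$.

Let $\gamma$ be a sufficiently small constant with $1/\gamma$ an integer. Constants in $O(\cdot)$ depend only on $d$ and $\Lambda$, and $n$ is large in terms of $\gamma$. Put
$$k=\gamma^{-4},\qquad\ell=\big\lceil2\gamma\varphi\pi_0^{d-1}k^{2-d}\big\rceil.$$
Thus $\ell$ has order $\log N$ for fixed $\gamma$. Let $q$ be a power of two in $[N^{1/(2d)},2N^{1/(2d)})$. Since $\pi_0\ge n^{\eta/d}$, we can choose a multiple $t$ of $2^kk\ell$ with
$$(1+\gamma+\gamma^2)t\sim(1-\gamma^3/2)\pi_0.\tag{7}$$

**Step 1: The gadget.** A gadget consists of the following disjoint vertex sets:

- *coarse cells* $V(i,y)$ of size $t/k$, for $1\le i\le k$ and $y\in\mathbb F_q$;
- *fine cells* $V(i,y)$ of size $\gamma t/\ell$, for $k<i\le k+\ell$ and $y\in\mathbb F_q$;
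- sets $Q_\sigma$ of $2^{d-1-k}\gamma^2qt$ *free vertices*, for $\sigma\in\mathbb F_2^k$.

The union of the cells with index $i$ is called *class* $i$.

Fix distinct $x_1,\dots,x_{k+\ell}\in\mathbb F_q$. Each of the $q^d$ polynomials $f$ of degree less than $d$ defines a *block*, which contains the cells $V(i,f(x_i))$ for all $i$. A block thus has $(1+\gamma)t$ vertices, and free vertices will be added later. Any $d$ cells from distinct classes lie in exactly one block.

Given $\mathbb F_2$-linear maps $\chi_1,\dots,\chi_k:\mathbb F_q\to\mathbb F_2$, the *type* of block $f$ is $(\chi_i(f(x_i)))_{i\le k}$. We choose the maps to have the following property.

> (E) For each $(d-1)$-set $I\subseteq[k+\ell]$ and each choice of values at $(x_i)_{i\in I}$, the $q$ polynomials with these values are equidistributed over the type coordinates in $[k]\setminus I$.

To see that this is possible, write those polynomials as $f_0+ug_I$, with $u\in\mathbb F_q$ and $g_I(x)=\prod_{i\in I}(x-x_i)$. It suffices that the functionals $u\mapsto\chi_i(ug_I(x_i))$, for $i\in[k]\setminus I$, be linearly independent. For independent uniform $\chi_i$, this fails with probability at most $2^k/q$. There are only $o(q)$ sets $I$.

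Taking $I$ disjoint from $[k]$ shows that each $\chi_i$ is nonzero and that each type has $2^{-k}q^d$ blocks.

**Step 2: Tiling with gadgets.** For $i\le k$ and $s\in\mathbb F_2$, let $V_{i,s}$ be the union of the cells $V(i,y)$ with $\chi_i(y)=s$. Let $P$ be the union of the fine cells. Cut each of the sets $V_{i,s}$, $P$ and $Q_\sigma$ into *atoms* of size $qt/(2^kk)$.

Call a $d$-set of the gadget a *target* if its vertices lie in distinct atoms, no two lie in the same coarse class, and one of the following holds:

- (I) It has no free vertex.
- (II) It has exactly one free vertex, say in $Q_\sigma$, and at most one vertex in $P$. Its other vertices lie in $\bigcup_{i\le k}V_{i,\sigma_i}$.

Being a target depends only on the atoms involved. The targets are therefore described by a $d$-uniform hypergraph $F$ on the atoms, and $F$ depends only on $d$ and $\gamma$.

Write the number of targets as $\omega(qt)^d/d!$. The distinctness conditions remove a fraction $O(1/k)=O(\gamma^4)$. There are $2^{d-1}\gamma^2qt$ free vertices, while $|\bigcup_iV_{i,\sigma_i}|=qt/2$ and $|P|=\gamma qt$. Hence
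$$\omega=(1+\gamma)^d+d\gamma^2\big(1+2(d-1)\gamma\big)+O(\gamma^4).$$
In comparison,
$$(1+\gamma+\gamma^2)^d=(1+\gamma)^d+d\gamma^2\big(1+(d-1)\gamma\big)+O(\gamma^4).$$
The difference $d(d-1)\gamma^3$ is the source of the gain.

Cut $[n]$ into atoms, leaving $o(n)$ vertices unused. The number of atoms tends to infinity, so copies of $F$ almost decompose the complete hypergraph on the atoms. Build a gadget on each copy. Different gadgets have different targets, and all but an $o(1)$ fraction of the $d$-sets are targets. By (7), the total number of blocks is at most
$$\frac{n^d}{\omega t^d}=N\Big(1+\frac d2\gamma^3-d(d-1)\gamma^3+O(\gamma^4)\Big)\le(1-\gamma^3/2)N.\tag{8}$$

**Step 3: Placing a free vertex.** Fix a gadget and a vertex $v\in Q_\sigma$. A *slot* is a set of $d-1$ cells from distinct classes such that at most one is fine, and each coarse cell $V(i,y)$ among them has $\chi_i(y)=\sigma_i$. Call a slot *fine* if it has a fine cell, and *coarse* otherwise. Every target of kind (II) through $v$ determines a slot.

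Mark all coarse slots. Mark a fine slot if one of its targets through $v$ belongs to $\mathbf X$. This has probability at most
$$\varphi(t/k)^{d-2}\gamma t/\ell\le1/2.$$
Use additional independent coins to raise this probability to exactly $1/2$. The marks are independent across slots, free vertices and gadgets, since they depend on disjoint sets of targets.

Let $\mathcal G_v$ have the marked slots as points. Its edges are the blocks of type $\sigma$ all of whose slots are marked. A block of type $\sigma$ contains $h'=\ell\binom k{d-2}$ fine slots, and
$$h=h'+\binom k{d-1}=O(\gamma\log q)$$
slots in total. Two blocks share at most $d-1$ cells, and hence at most one slot. So $\mathcal G_v$ is linear, and it has $M\le hq^{d-1}\le q^d$ points.

By (E), a coarse slot lies in $q2^{-(k-d+1)}$ blocks of type $\sigma$, and a fine slot lies in half as many. Given that a slot is marked, a block through it needs $h'$ further marks in the first case and $h'-1$ in the second. In both cases its degree is binomial with mean
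$$D=q\,2^{-(k-d+1)-h'}.$$
For small $\gamma$,
$$D(\gamma^2/3)^h\ge q^{1-O(\gamma\log(1/\gamma))}\ge q^{1/2}.$$

Call $v$ *regular* if all degrees of $\mathcal G_v$ are $(1\pm q^{-1/5})D$. By the Chernoff and union bounds, $v$ is regular with probability $1-o(1)$. Each edge of $\mathcal G_v$ contains exactly one of the $(q/2)^{d-1}$ slots with classes $1,\dots,d-1$. Counting edges in two ways therefore gives $M/h\sim(q/2)^{d-1}$ for regular $v$.

If $v$ is regular, apply Lemma 5 with $\theta=\gamma^2$ and fresh randomness, and add $v$ to the selected blocks. Otherwise add $v$ to no block of this gadget.

**Step 4: Block sizes.** Adding a polynomial of type zero permutes the slots and preserves the law of the marks. These translations act transitively on the blocks of type $\sigma$. So all such blocks receive $v$ with the same probability, which is at most
$$(1+\gamma^2+o(1))\frac{(q/2)^{d-1}}{2^{-k}q^d}.$$
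The number of free vertices in a block is thus a sum of independent indicators with mean at most $(1+\gamma^2+o(1))\gamma^2t$. Since $t\gg\log N$, whp every block has size at most
$$(1+\gamma+\gamma^2+2\gamma^4)t\le(1-\gamma^3/4)\pi_0.\tag{9}$$

**Step 5: Uncovered edges.** Each of the following sets of edges has expected size $o(m_0)$, and hence size $o(m_0)$ whp:

- edges that are not targets, including those of size less than $d$;
- edges of kind (I) with two vertices in one fine class, since $\ell\to\infty$;
- edges of kind (II) whose free vertex is not regular.

For the last item, conditioning on the presence of one target only forces its slot to be marked. This at most doubles the probability of irregularity.

All other edges of kind (I) lie in a block. Whp there are $O(\gamma^2)m_0$ edges of kind (II). Given $\mathbf X$ and the marks, each one with a regular free vertex is uncovered with probability at most $\gamma^2+o(1)$, because its slot is a point of $\mathcal G_v$. By Markov's inequality, with conditional probability at least $1/2$, only $O(\gamma^4)m_0$ of these are uncovered.

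Whp over $\mathbf X$ and the marks, (9) has conditional probability at least $3/4$. Hence whp some outcome satisfies (9) and leaves a set $\mathbf Y$ of only $O(\gamma^4)m_0$ edges uncovered.

Apply Proposition 1 to $\mathbf Y$, with $\varepsilon=1/2$ and with the parameters
$$t'=\frac{\pi_0}2,\qquad\kappa'=\frac{5\log(1/\gamma)}{\log(n/t')},\qquad m'=\max\Big\{|\mathbf Y|,\ \frac{t'}{\kappa'}2^d\gamma^5N\Big\}.$$
Its hypotheses hold for small $\gamma$, since $(n/t')^{d-\kappa'}=2^d\gamma^5N$ and $\kappa't'\to\infty$. It covers $\mathbf Y$ by
$$O\big(\gamma^4\log(1/\gamma)\big)N+O(N^{1/d})\le\gamma^3N/2$$
sets of size at most $\pi_0/2$. Together with (8) and (9), this proves the proposition with $\varepsilon=\gamma^3/4$. ∎

## Appendix B: Additional Proofs

### A. Proof of Lemma 4

At $\kappa=d-1$, the middle expression in (2) is at least the last one, because $m\ge n$. So $\kappa\le d-1$. Equation (2) gives $\log N=(d-\kappa)L=dL-K$. Therefore $L\to\infty$, and
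$$\tau=\pi_0e^{-K/d},\qquad\lambda=\frac{e^{-K/d}}{(d-\kappa)K},\qquad\kappa=\frac{dK}{\log N+K}.$$
Since $1\le d-\kappa\le d$, the middle identity gives all three claims about $K$. It also gives $K\sim d\log(1/\lambda)$ when $\lambda\to0$, and the last identity then yields the formula in (3).

Finally, let $\lambda\to0$. If $\kappa\ge\eta/2$, then $\kappa\tau=\kappa^2m/N$ and $N\tau/n=\kappa m/n$ both tend to infinity. If $\kappa<\eta/2$, then (1) and (2) give $\tau\ge n^{\eta/(2d)}$ and $N\tau/n\ge N^{1/3}$. In this case $\kappa\tau\ge K\tau/\log n\to\infty$ as well. ∎

### B. Proof of Lemma 5

We use the following inequality of Gavinsky, Lovett, Saks and Srinivasan [13]. Let $Z$ be a sum of $s$ indicator functions of independent variables, where each variable affects at most $h$ of the indicators. Then
$$\Pr(|Z-\mathbb EZ|\ge u)\le2\exp\big(-2u^2/(hs)\big).\tag{10}$$

Let $J$ be the least integer with $e^{-\theta J}\le\theta$, and put $D_i=De^{-\theta i(h-1)}$. Since $e^{-\theta(J+1)}\ge\theta/3$, we have $D_i\ge q^{1/2}$ for $i\le J+1$.

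For $i=0,\dots,J-1$, let $\mathcal G_i$ be the subhypergraph induced by the points that are still uncovered. Select each of its edges independently with probability $\theta/D_i$. We show by induction that whp $\mathcal G_i$ has $(1+o(1))e^{-\theta i}M$ points, and that all its degrees are $(1\pm q^{-1/5+o(1)})D_i$.

Assume this for $\mathcal G_i$. Each point survives the round with probability $e^{-\theta}+o(1)$. By linearity there are at least $q^{1/2}/2$ points, so (10) gives the claimed number of survivors.

Now condition on the survival of a point $x$, that is, on no edge through $x$ being selected. An edge $E\ni x$ survives exactly when none of the other edges meeting $E\setminus\{x\}$ is selected. By linearity these edges avoid $x$, and their number is $\sum_{y\in E\setminus\{x\}}(\deg y-1)$. Since $h=O(\log q)$, the edge $E$ survives with probability
$$(1\pm q^{-1/5+o(1)})\,e^{-\theta(h-1)}.$$
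An edge that avoids $x$ meets at most $h$ edges through $x$. So (10) applies to the new degree of $x$, with $s\le2D_i$ and $u=q^{-1/5}D_{i+1}$. The failure probability is at most
$$2\exp\big(-q^{-2/5}D_{i+2}/h\big)\le2\exp\big(-q^{1/10}/h\big).$$
A union bound over the at most $q^d$ points completes the induction, as $J$ is constant.

Whp round $i$ selects $(1+o(1))\theta e^{-\theta i}M/h$ edges. The total is at most
$$(1+o(1))\frac{\theta}{1-e^{-\theta}}\cdot\frac Mh\le(1+\theta)\frac Mh.$$
Output the selected edges if their number obeys this last bound, and the empty family otherwise. A given point is missed with probability at most $e^{-\theta J}+o(1)\le\theta+o(1)$. ∎
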